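# A SHORT PROOF OF CONSISTENCY FOR TAIL-GREEDY BOTTOM-UP CHANGE-POINT DETECTION

Claude

*Autonomous unpublished manuscript*

This article gives a short proof of the consistency theorem of Fryzlewicz (2018) for change-point detection by the Tail-Greedy Unbalanced Haar transform. The assumptions are the original ones: iid standard Gaussian noise, a bounded number of change-points, jumps bounded away from zero, and spacings of larger order than $\log^2(T)$, where $T$ is the sample size. With probability tending to one, the post-processed estimator finds the correct number of change-points and locates each to within $O(\log^2(T))$. The proof carries one quantity, the $L_2$ error, through the whole procedure, and considers locations only at the end. For the constant threshold, we obtain the theorem on the original high-probability event. For the length-dependent threshold, an example shows that the original statement fails on part of that event. We prove it after either of two repairs: shrinking the event by a set of vanishing probability, or pruning until no candidate is below its threshold.

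*Keywords and phrases:* change-point detection, agglomerative methods, Unbalanced Haar wavelets, pruning, consistency.

## 1. Introduction.

Locating abrupt changes in the mean of a noisy sequence is a basic statistical task, with applications ranging from genomics to economics; Fearnhead and Fryzlewicz (2024) give a survey. We observe

$$X_t=f_t+\varepsilon_t,\qquad t=1,\dots,T, \tag{1}$$

where $T\ge2$, the $\varepsilon_t$ are iid $N(0,1)$, and $f$ is deterministic. The change-points $\eta_1<\dots<\eta_N$ are the indices $t$ with $f_t\ne f_{t-1}$, and we put $\eta_0=1$, $\eta_{N+1}=T+1$.

Penalised methods estimate the change-points by optimising a global criterion (Yao, 1988; Killick, Fearnhead and Eckley, 2012). Divisive methods split the sample recursively (Vostrikova, 1981; Fryzlewicz, 2014). The Tail-Greedy Unbalanced Haar (TGUH) method of Fryzlewicz (2018), henceforth F18, is agglomerative. It merges neighbouring regions into a tree of logarithmic depth, thresholds the tree, and prunes the surviving candidates in two stages. The main result of F18, its Theorem 3.3, states that the output is consistent for $N$ and for the locations.

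The proof in F18 has three parts. The first bounds the thresholding error one coefficient at a time. The second constructs another wavelet basis, shows that the output of Stage 1 is a thresholding estimator in that basis, and repeats the first part. The third follows the candidates near each $\eta_i$ through Stage 2. It separates two cases at each deletion, and needs a lower bound on the test statistic near a true change-point. Maeng and Fryzlewicz (2024) adopt this post-processing for linear trends, and Maeng, Wang and Fryzlewicz (2026) reuse the argument for Stage 2 in high dimensions.

Our proof needs no second basis, no tracking of candidates and no lower bound on a test statistic. It rests on three observations.

1. Undoing every merge that straddles a change-point gives a partition into $O(1+N\log(T))$ intervals on which $f$ is constant. The thresholded estimator and the output of Stage 1 both arise from this partition by sub-threshold merges. One triangle inequality therefore bounds both errors.
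2. When either stage stops, each of its test windows straddles a change-point. Hence Stage 1 leaves at most $2N$ candidates, and Stage 2 at most $N$.
3. A deletion in Stage 2 at most triples the $L_2$ error, up to an additive term of the size of the threshold.

For bounded $N$, the final estimator thus has a small $L_2$ error and at most $N$ jumps. If the true jumps are well separated and bounded away from zero, it must place exactly one jump near each of them.

Several ingredients are due to others. The noise bound for a single coefficient, the count of straddling merges per scale, and the reason why Stage 1 leaves few candidates are in F18. So is the passage from $L_2$ error to locations, of which Lin et al. (2016, Theorem 8) give a general form. Comparison with a refinement of the true partition inside a tree is familiar from dyadic CART (Donoho, 1997; Chatterjee and Goswami, 2021). Acharya et al. (2016) analyse a different greedy merging algorithm by treating intervals with and without a jump separately. What we add is the common treatment of the first two estimators and, above all, observation 3, which removes the case analysis. The only result that we quote without proof is a Gaussian maximal inequality of Yao (1988).

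Section 2 defines the procedure and Section 3 states the results. Section 4 deals with a defect in the original statement for one of its two thresholds, and Section 5 comments on the scope of the argument. The main proof is in Appendix A, and the proofs for Section 4 are in Appendix B.

## 2. Methodology.

We describe the procedure of F18 in terms of projections. The Euclidean norm is denoted by $\|\cdot\|$, so the empirical risk used in F18 is $T^{-1}\|\cdot\|^2$.

### 2.1. *Cuts and details.*

A *cut* $c\in\{2,\dots,T\}$ separates $c-1$ from $c$. A set $S$ of cuts divides $\{1,\dots,T\}$ into $|S|+1$ *regions*. Let $V_S$ be the space of vectors that are constant on each region. The orthogonal projection $P_S$ onto $V_S$ replaces each entry by the mean over its region.

A *window* is a pair of adjacent intervals $L,R$, and we use the same word for their union. If their lengths are $u,v$, put

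$$w=(u^{-1}+v^{-1})^{-1},\qquad \psi_{L,R}=w^{1/2}\Big(\frac{\mathbf 1_L}{u}-\frac{\mathbf 1_R}{v}\Big),\qquad d_{L,R}(x)=\langle x,\psi_{L,R}\rangle=w^{1/2}(\bar x_L-\bar x_R).$$

The vector $\psi_{L,R}$ has norm one, and $d_{L,R}(X)$ is the *detail* of the window. If $L,R$ are the regions of $S$ that meet at $c$, then $\psi_{L,R}$ spans the orthogonal complement of $V_{S\setminus\{c\}}$ in $V_S$. Therefore

$$P_SX-P_{S\setminus\{c\}}X=d_{L,R}(X)\,\psi_{L,R}. \tag{2}$$

Given a threshold function $\lambda$, we call a window *weak* if $|d_{L,R}(X)|<\lambda(u,v)$. Throughout, we discard the null event on which some $|d_{L,R}(X)|$ equals zero or its threshold. In particular, the change-points of $P_SX$ are exactly the elements of $S$.

A window $\{p,\dots,r\}$ *straddles* $\eta_i$ if $p<\eta_i\le r$. It is *flat* if it straddles no $\eta_i$, that is, if $f$ is constant on it.

### 2.2. *Tail-Greedy Unbalanced Haar transformation.*

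Fix $\rho\in(0,1)$ and start with $T$ singleton regions. At a scale that begins with $\alpha\ge2$ regions, scan the $\alpha-1$ adjacent pairs in increasing order of absolute detail. Accept a pair unless it shares a region with one already accepted, until $\lceil\rho\alpha\rceil$ pairs are accepted or the list ends. Merge the accepted pairs and pass to the next scale. After $J$ scales, one region remains.

Put $\rho_*=\min(\rho,1/4)$. An accepted pair excludes at most two others, so each scale performs at least $\min\{\lceil\rho\alpha\rceil,\lceil(\alpha-1)/3\rceil\}\ge\rho_*\alpha$ merges. Scale $J$ begins with two or more regions, so $(1-\rho_*)^{J-1}T\ge2$. Since $2(1-\rho_*)^2>1$, this gives

$$J+1\le \ell:=\frac{\log(T)}{\log\{(1-\rho_*)^{-1}\}}. \tag{3}$$

Each cut $c$ is deleted by exactly one merge. Write $W_c$, $\psi_c$ and $d_c$ for the window, vector and detail of that merge. Two such windows are either disjoint, or one lies in a single region of the other. Hence the $\psi_c$ are orthonormal and orthogonal to the constants.

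Call $S$ *connected* if $c\in S$ and $W_{c'}\supseteq W_c$ imply $c'\in S$. For connected $S$,

$$P_SX=\bar X\mathbf 1+\sum_{c\in S}d_c\psi_c. \tag{4}$$

Indeed, $\psi_c$ jumps only at $c$ and at the cuts bounding $W_c$, and the latter are deleted by merges whose windows contain $W_c$. So $\mathbf 1$ and the $\psi_c$, $c\in S$, are $|S|+1$ orthogonal vectors in $V_S$, and they span it.

### 2.3. *Connected thresholding.*

Let $\tilde S$ consist of the cuts $c$ for which some $W_{c'}\subseteq W_c$ is not weak. This set is connected. Setting the details outside $\tilde S$ to zero and inverting the transform gives, by (4), the estimator $\tilde f=P_{\tilde S}X$.

### 2.4. *Post-processing.*

Each of the two stages deletes cuts one at a time, and recomputes its windows after each deletion. Let $L,R$ be the current regions on the two sides of a cut $c$.

*Stage 1* starts from $\tilde S$ and assigns to $c$ the window $(L,R)$. Its output is $\tilde{\tilde S}$, and $\tilde{\tilde f}=P_{\tilde{\tilde S}}X$.

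*Stage 2* starts from $\tilde{\tilde S}$ and assigns to $c$ the window $(L',R')$, formed by the last $\lceil|L|/2\rceil$ points of $L$ and the first $\lceil|R|/2\rceil$ points of $R$. Its output is $\hat S=\{\hat\eta_1<\dots<\hat\eta_{\hat N}\}$, and $\hat f=P_{\hat S}X$.

We consider two rules for running the stages. Under both, a stage also stops if it runs out of cuts.

- The *minimum rule*, which is that of F18, examines the cut with the smallest absolute detail. It deletes this cut if its window is weak, and stops otherwise.
- The *exhaustive rule* deletes cuts with weak windows, in any order, until there are none.

For a constant threshold, the minimum rule is an instance of the exhaustive rule.

## 3. Theoretical behaviour.

Fix $\delta>0$ and put $\tau=\{2(1+\delta)\log(T)\}^{1/2}$. The two thresholds of F18 are

$$\lambda_1=\sqrt2\,\tau,\qquad \lambda_2(u,v)=\tau\,\frac{u^{1/2}+v^{1/2}}{(u+v)^{1/2}}\in[\tau,\sqrt2\,\tau].$$

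Define the events

$$\mathcal A=\Big\{\Big|\sum_{t\in I}\varepsilon_t\Big|\le\tau|I|^{1/2}\text{ for all intervals }I\Big\},\qquad \mathcal B=\big\{|d_{L,R}(\varepsilon)|\le\tau\text{ for all windows}\big\}.$$

The first is the event $\mathcal A_{\delta,T}$ of F18. Lemma 1 of Yao (1988) states that, for iid standard normal errors and each fixed $\delta>0$, $P(\mathcal A)\to1$ as $T\to\infty$. Proposition 4.1 below gives $P(\mathcal B)\to1$.

**ASSUMPTION 3.1.** *Model (1) holds, and the threshold, the rule and the event $\mathcal E$ are as in one of the following cases:*

*(a) $\lambda=\lambda_1$, either rule, and $\mathcal E=\mathcal A$;*

*(b) $\lambda=\lambda_2$, the exhaustive rule, and $\mathcal E=\mathcal A$;*

*(c) $\lambda=\lambda_2$, or any deterministic threshold function with values in $[\tau,\sqrt2\,\tau]$, either rule, and $\mathcal E=\mathcal A\cap\mathcal B$.*

In each case $P(\mathcal E)\to1$. The first two theorems place no restriction on $f$.

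**THEOREM 3.1.** *Under Assumption 3.1, on $\mathcal E$, we have $|\tilde S|\le N\ell$ and*

$$\max\big\{\|\tilde f-f\|^2,\ \|\tilde{\tilde f}-f\|^2\big\}\le\tau^2\{1+(3+2\sqrt2)N\ell\}.$$

*For $\lambda=\lambda_2$, this holds on all of $\mathcal A$ under either rule.*

For $\rho\le1/4$, this includes Theorem 3.1 of F18 with its constant. For larger $\rho$, we obtain the same rate with the constant for $\rho=1/4$. Some cap on $\rho$ is needed in (3), since a scale can at best halve the number of regions.

**THEOREM 3.2.** *Under Assumption 3.1, on $\mathcal E$, each interval $[\eta_i,\eta_{i+1}]$ contains at most two elements of $\tilde{\tilde S}$, and*

$$|\tilde{\tilde S}|\le2N,\qquad \hat N\le N.$$

*If $N\ge1$, then also $\|\hat f-f\|^2\le25\cdot81^N N\ell\,\tau^2$.*

The main result follows.

**THEOREM 3.3.** *Let Assumption 3.1 hold and let $N$ be bounded in $T$. Suppose that $|f_{\eta_i}-f_{\eta_i-1}|\ge\underline f$ for $i=1,\dots,N$, with a constant $\underline f>0$. Suppose also that $\eta_i-\eta_{i-1}\ge b_T$ for $i=1,\dots,N+1$, where $\log^2(T)=o(b_T)$. Put*

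$$C=\frac{100(1+\delta)\,81^N N}{\underline f^2\log\{(1-\rho_*)^{-1}\}}.$$

*Then, whenever $b_T>2C\log^2(T)$, and so for all large $T$, we have on $\mathcal E$*

$$\hat N=N\qquad\text{and}\qquad|\hat\eta_i-\eta_i|\le C\log^2(T),\quad i=1,\dots,N.$$

## 4. Thresholds and stopping rules.

Case (a) of Theorem 3.3 is Theorem 3.3 of F18 for $\lambda_1$. For $\lambda_2$, F18 asserts the conclusion on $\mathcal A$ under the minimum rule. The difficulty is that the smallest detail may exceed its own threshold while a larger detail lies below a larger threshold. The stage then stops too early. Case (b) avoids this by changing the rule. Case (c) leaves the algorithm unchanged, at no asymptotic cost in probability.

**PROPOSITION 4.1.** *In model (1), $P(\mathcal B)\to1$ for each fixed $\delta>0$.*

Much finer results on this maximum are available (Fang, Li and Siegmund, 2020). We include an elementary proof of the version that we need. Case (c) also covers $\lambda\equiv\tau$, the threshold that F18 recommends in practice but does not include in its theorems.

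The next result shows that some repair is necessary.

**PROPOSITION 4.2.** *Let $\lambda=\lambda_2$ and $\rho\le1/12$, and use the minimum rule. There is a sequence of signals with $N=1$, satisfying the jump and spacing conditions of Theorem 3.3, such that $P(\mathcal A\cap\{\hat N=2\})>0$ for all large $T$.*

The range of $\rho$ includes the default value $0.01$ of F18.

## 5. Discussion.

The main proof uses the tail-greedy selection of merges only through the depth bound (3). The jump and spacing conditions enter only in its last step. In particular, the bound $\hat N\le N$ holds on $\mathcal E$ for every signal.

The factor $81^N$ comes from charging each Stage 2 deletion against the global error. It is harmless for bounded $N$, which is the setting of the original theorem. A localisation constant free of $N$ would require a further argument. We have not treated the dependent or non-Gaussian noise considered in the supplement to F18.

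## APPENDIX A: PROOFS OF MAIN THEORETICAL RESULTS

**LEMMA A.1.** *On $\mathcal A$, for all sets of cuts and all windows,*

$$\|P_S\varepsilon\|^2\le(|S|+1)\tau^2,\qquad |d_{L,R}(\varepsilon)|\le\lambda_2(|L|,|R|)\le\sqrt2\,\tau. \tag{5}$$

*Under Assumption 3.1, on $\mathcal E$: (i) every flat window is weak; (ii) when a stage stops, none of its windows is flat.*

**Proof.** A region $I$ contributes $|I|\bar\varepsilon_I^{\,2}\le\tau^2$ to $\|P_S\varepsilon\|^2$. Also $|d_{L,R}(\varepsilon)|\le w^{1/2}\tau(u^{-1/2}+v^{-1/2})=\lambda_2(u,v)$. This proves (5).

On a flat window, $d_{L,R}(X)=d_{L,R}(\varepsilon)$. So (i) follows from (5) in cases (a) and (b), and from $\mathcal B$ in case (c).

Statement (i) implies (ii) for the exhaustive rule, and hence in cases (a) and (b). In case (c), a flat window forces the smallest absolute detail to be at most $\tau$. The window attaining the minimum is then weak, so the minimum rule does not stop either. ∎

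**Proof of Theorem 3.1.** Let

$$Q=\{c:\ W_c\text{ is not flat}\}.$$

This set is connected. It contains each $\eta_i$, since $W_{\eta_i}$ straddles $\eta_i$, and so $P_Qf=f$. It contains $\tilde S$, because all windows inside a flat window are weak by Lemma A.1(i). The windows merged at one scale are disjoint, so at most $N$ of them are not flat. Hence $|\tilde S|\le|Q|\le NJ\le N\ell$.

For $c\in Q\setminus\tilde S$ the window $W_c$ is weak, so $d_c^2\le2\tau^2$. By (4),

$$\|P_QX-P_SX\|^2\le2\tau^2\,|Q\setminus S| \tag{6}$$

holds for $S=\tilde S$. The vector $P_QX-P_SX$ is orthogonal to $V_S$. By (2), a Stage 1 deletion therefore adds its squared detail, which is at most $2\tau^2$, to the left side of (6). So (6) also holds for $S=\tilde{\tilde S}$. For both sets, (5) and (6) give

$$\|P_SX-f\|\le\|P_SX-P_QX\|+\|P_Q\varepsilon\|\le\tau(2|Q|)^{1/2}+\tau(|Q|+1)^{1/2}.$$

If $N=0$, then $Q$ is empty and the right side equals $\tau$. If $N\ge1$, then $|Q|+1\le N(J+1)\le N\ell$, and the right side is at most $(1+\sqrt2)\tau(N\ell)^{1/2}$. Squaring proves the bound. We have used neither Lemma A.1(ii) nor the stopping rule, which gives the final assertion. ∎

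**Proof of Theorem 3.2.** *Counting.* Let $a<c<b$ be consecutive elements of the current set of cuts, with $1$ and $T+1$ adjoined. The Stage 1 window of $c$ straddles $\eta_i$ exactly when $a<\eta_i<b$. The Stage 2 window does so exactly when $(a+c)/2<\eta_i<(c+b)/2$. Thus each $\eta_i$ is straddled by at most two windows in Stage 1, and by at most one in Stage 2.

By Lemma A.1(ii), every window straddles some $\eta_i$ when its stage stops. Hence $|\tilde{\tilde S}|\le2N$ and $\hat N\le N$. Three consecutive elements of $\tilde{\tilde S}$ cannot lie in $[\eta_i,\eta_{i+1}]$, as the middle one would have a flat window.

*The cost of a deletion.* Suppose that Stage 2 deletes $c$ from $S$, and put $g=P_SX$, $g'=P_{S\setminus\{c\}}X$. Let $L,R$ be the regions meeting at $c$, and $(L',R')$ the Stage 2 window. The vector $g$ is constant on $L$ and on $R$, and $L',R'$ are at least half as long as $L,R$. So (2) gives

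$$\|g'-g\|=|d_{L,R}(g)|\le\sqrt2\,|d_{L',R'}(g)|.$$

Now write $g=X-\varepsilon+(g-f)$. Weakness of the window, (5) and the Cauchy–Schwarz inequality bound the three terms in turn:

$$|d_{L',R'}(g)|\le\sqrt2\,\tau+\sqrt2\,\tau+\|g-f\|.$$

It follows that $\|g'-f\|\le(1+\sqrt2)\|g-f\|+4\tau$, and therefore

$$\|g'-f\|+2\tau\le3\,(\|g-f\|+2\tau). \tag{7}$$

For $N\ge1$ we have $N\ell\ge1$, so Theorem 3.1 gives $\|\tilde{\tilde f}-f\|+2\tau\le5\tau(N\ell)^{1/2}$. Stage 2 makes at most $2N$ deletions. By (7), $\|\hat f-f\|\le9^N\cdot5\tau(N\ell)^{1/2}$. ∎

**Proof of Theorem 3.3.** If $N=0$, then $\hat N=0$ by Theorem 3.2. Otherwise put $D=C\log^2(T)$, so that Theorem 3.2 reads $\|\hat f-f\|^2\le D\underline f^2/2$. Let $m=\lfloor D\rfloor+1$. The spacings are integers exceeding $2D$, so they are at least $m$.

Suppose that no element of $\hat S$ is within distance $D$ of $\eta_i$. Then $\hat f$ is constant on $\{\eta_i-m,\dots,\eta_i+m-1\}$. On the two halves of this interval, $f$ takes two values that differ by at least $\underline f$. Hence $\|\hat f-f\|^2\ge m\underline f^2/2>D\underline f^2/2$, a contradiction.

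Each of the $N$ disjoint intervals $[\eta_i-D,\eta_i+D]$ thus contains an element of $\hat S$. Since $\hat N\le N$, each contains exactly one, and $\hat S$ has no other elements. ∎

## APPENDIX B: PROOFS FOR SECTION 4

**Proof of Proposition 4.1.** Put $\kappa=\{(1+\delta/2)/(1+\delta)\}^{1/2}<1$ and $\gamma=(1-\kappa)^2/6$. There are $O(T\log^2(T))$ windows whose two lengths belong to the grid $\{\lceil(1+\gamma)^k\rceil:k=0,1,\dots\}$. For each of them, $P(|d_{L,R}(\varepsilon)|>\kappa\tau)\le2T^{-1-\delta/2}$. So, with probability tending to one, $\mathcal A$ holds and all these windows satisfy $|d_{L,R}(\varepsilon)|\le\kappa\tau$.

Given any window, shorten its two intervals towards their common cut to obtain a grid window, dividing each length by at most $1+\gamma$. Let $\psi,w$ belong to the original window and $\psi',w'$ to the shortened one. Then

$$\langle\psi,\psi'\rangle=(w'/w)^{1/2}\ge(1+\gamma)^{-1/2}\ge1-\gamma/2,$$

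so $\|\psi-\psi'\|^2\le\gamma$. Moreover, $\psi-\psi'\in V_S$ for some $S$ with $|S|\le5$. By (5),

$$|\langle\varepsilon,\psi\rangle|\le|\langle\varepsilon,\psi'\rangle|+|\langle P_S\varepsilon,\psi-\psi'\rangle|\le\kappa\tau+(6\gamma)^{1/2}\tau=\tau.\qquad∎$$

**Proof of Proposition 4.2.** Put $n=\lfloor T^{1/2}\rfloor$, $\eta=T-n$ and $\theta=n^{-1/2}$. Let $f_t=0$ for $t<\eta$ and $f_t=2\tau$ for $t\ge\eta$. The jump and spacing conditions hold. Consider the noise vector

$$\varepsilon_t=0\quad(t<\eta),\qquad\varepsilon_\eta=-(1-\theta/4)\tau,\qquad\varepsilon_t=3\theta\tau/4\quad(t>\eta).$$

Over any interval $I$, its positive entries sum to at most $3\tau|I|^{1/2}/4$, and its one negative entry has modulus less than $\tau$. So it satisfies the inequalities defining $\mathcal A$ strictly. The data $X$ form three constant pieces, with a step of $(1+\theta/4)\tau$ at $\eta$ and a step of $(1+\theta/2)\tau$ at $\eta+1$.

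While $\alpha\ge4$ regions remain and neither step has been merged over, $\alpha-3$ adjacent pairs have zero detail. These are scanned first, and they supply all the merges of the scale, because $\lceil(\alpha-3)/3\rceil\ge\lceil\rho\alpha\rceil$. The transform therefore reaches the partition into the three pieces, and its next scale performs one merge.

For this partition, consider either the full windows or the Stage 2 windows. In both cases, the window of $\eta$ has lengths $(u,1)$ with $u\asymp T$, and that of $\eta+1$ has lengths $(1,v)$ with $v\asymp T^{1/2}$. Since $\theta\asymp T^{-1/4}$, their absolute details are

$$\{1+\theta/4+o(\theta)\}\tau\qquad\text{and}\qquad\{1+\theta/2+o(\theta)\}\tau,$$

while $\lambda_2(u,1)=\{1+o(\theta)\}\tau$. For large $T$, the cut $\eta$ thus has the smaller absolute detail, and its window is not weak.

Consequently, the transform deletes $\eta$ next, connected thresholding gives $\tilde S=\{\eta,\eta+1\}$, and both stages stop at once. Hence $\hat N=2$. The order of the merges within the three pieces is immaterial, and all other comparisons above are strict. The same outcome therefore occurs on a neighbourhood of this noise vector that lies in $\mathcal A$, and that neighbourhood has positive probability. ∎
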